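# The Price of Preempting Obsolete Packets in a Generate-at-Will Multi-Server Status Update System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet that has been overtaken by a fresher one can no longer reduce the age of information (AoI), so replacing it at once with a new sample appears harmless. We show that it is not. For a generate-at-will source with $n\ge2$ identical servers and i.i.d. service times of finite mean, let $\rho_n$ be the worst-case ratio of the steady-state mean AoI under the preemption-only policy of Akar and Ulukus to that under the zero wait (ZW) policy. We prove that $\rho_2=3/2$ and that $\frac{n+1}{2}\le\rho_n\le(1+\frac2n)\frac{n+1}{2}$ for every $n$. Preemption can synchronize the servers so thoroughly that, in a limit, $n$ servers perform like one. Freezing limits this loss. With a deterministic freeze time that depends only on $n$ and the mean service time, the freeze/preempt policy has mean AoI at most $1+O(\log n/n)$ times that of ZW, uniformly over service time distributions.

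## I. Introduction

Remote monitoring and control applications often send status updates over several paths, so that a delay on one path can be masked by a delivery on another. The benefit is commonly measured by the age of information (AoI), which is the time elapsed since the freshest delivered packet was generated [1], [2]. Since packets on different paths may overtake each other, a server can find itself carrying a packet that has become obsolete.

Akar and Ulukus [3] compare two ways of handling such packets in a generate-at-will (GAW) system with two servers. Under the zero wait (ZW) policy, each server finishes its packet, obsolete or not, and then takes a new sample. Under their freeze/preempt (F/P) policy, obsolete packets are removed immediately, and sampling is suspended for a freeze time after each transmission starts. A vanishing freeze time gives the *preemption-only* policy. For exponential service times, they find that preemption alone lowers the mean AoI by up to 10%, and that freezing raises the gain to 13.6%.

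In this paper, we ask whether preempting obsolete packets can ever increase the mean AoI, and by how much. The usual objection to preemption does not apply here, because no useful work is discarded. There is, however, a side effect. All servers released by one delivery restart together, and therefore carry the same time stamp.

To see why this matters, suppose that most packets are very fast and a few take one time unit. Under ZW, each server runs through fast packets until it meets a slow one, and the servers do so at unrelated times. With preemption, each fast packet clears all older slow packets. The resulting burst ends only when all servers hold slow packets with nearly equal time stamps, after which the monitor hears nothing for a full time unit.

Our contributions are listed below. Unless stated otherwise, they concern the steady-state mean AoI with $n\ge 2$ identical servers and i.i.d. service times of finite mean.

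- The preemption-only policy is never worse than a single ZW server, but it can be arbitrarily close to being that bad. Its mean AoI then approaches $(n+1)/2$ times that of ZW (Theorem 1).
- This example is essentially the worst one. The ratio never exceeds $(1+2/n)(n+1)/2$ (Theorem 2), and for two servers its supremum is exactly $3/2$ (Theorem 3).
- Preemption does not hurt when the hazard rates are nonincreasing, even for heterogeneous servers (Proposition 1). This covers the setting of [3].
- An explicit freeze time, taken to be zero for $n\le4$, bounds the ratio of F/P to ZW by $15/4$ for every $n$, and by $1+O(\log n/n)$ as $n$ grows (Theorem 4).

Section II reviews related work, and Section III develops two inequalities. Section IV gives the system model, which is analyzed in Section V. Section VI contains exactly solvable examples, and Section VII concludes.

## II. Related Work

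The closest work is [3], which introduces F/P and derives the AoI distribution for two exponential servers. Dual-server ZW systems with exponential or deterministic service are analyzed in [4]. For Poisson arrivals and exponential servers, [5] discards obsolete packets immediately, whereas [6] keeps them in service. Reference [7] proves age-optimality of preemptive last-generated-first-served policies for exponential servers, and [8] studies the power wasted on overtaken updates in parallel multi-step processing. The age of independent parallel systems is treated in [9], and the infinite-server system with general service times in [10].

For a single server, it is known that waiting can help [11] and that preemption can hurt [12]. Recent works optimize when to preempt [13], [14]. In those models, the preempted packet would have lowered the AoI had it been delivered. To our knowledge, it has not previously been shown that replacing only obsolete packets can increase the mean AoI, and no distribution-free comparison of F/P with ZW is available.

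Several of our tools are borrowed. Formula (4) below is the analogue, for dependent generation times, of the infinite-server formula in [10]. The two-server recursion in Theorem 3 is an instance of the alternating Lindley equation [15]. Proposition 1 adapts the coupling of renewal processes with decreasing failure rate from [16].

## III. Preliminaries

Let $Y\ge0$ have mean $m\in(0,\infty)$ and tail $q(u)=\mathbb P(Y>u)$, so that $q(u)=1$ for $u<0$. Its size-biased version $Y^*$ is defined by $\mathbb E\varphi(Y^*)=\mathbb E[Y\varphi(Y)]/m$. Let $U$ be uniform on $[0,1]$. Subscripted copies $Y_i,Y_i^*,U_i$ are all independent. The stationary residual life $UY^*$ has density $q/m\le 1/m$, and hence

$$UY^*\ge_{\rm st} mU. \tag{1}$$

We write

$$M=\min_{i\le n}Y_i,\qquad A=\min_{i\le n}Y_i^*,\qquad m_j=\mathbb E\min_{i\le j}Y_i=\int_0^\infty q(u)^j\,du .$$

With $g(z)=1+z+\dots+z^{n-1}$ and $f(z)=z^n/g(z)$, define

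$$\Phi(x)=\int_0^x g(q(u))\,du,\qquad \Psi(x)=\int_0^x\frac{du}{g(q(u))}.$$

The Cauchy–Schwarz inequality and Fubini's theorem give

$$x^2\le\Phi(x)\Psi(x),\qquad \mathbb E\Psi(M)=\int_0^\infty f(q(u))\,du\in(0,m]. \tag{2}$$

We also use Harris's inequality [17]: if $u$ and $v$ are nonnegative functions of independent real random variables, with $u$ nondecreasing and $v$ nonincreasing in each variable, then $\mathbb E[uv]\le\mathbb E u\,\mathbb E v$.

**Lemma 1.** *For every nondecreasing $\varphi\ge0$, we have $\mathbb E[\varphi(M)\Psi(M)]\le\mathbb E\varphi(A)\,\mathbb E\Psi(M)$.*

*Proof.* We first show that $f(z)=1/g(z)+z-1$ is convex on $[0,1]$. We have $f''=(2g'^2-gg'')/g^3$. The coefficient of $z^{s-2}$ in the numerator is the sum of $3ij-s(s-1)/2$ over the pairs with $i+j=s$ and $0\le i,j<n$. Over all nonnegative pairs with $i+j=s$, the average of $ij$ is $s(s-1)/6$. The restriction $i,j<n$ removes only the pairs with the smallest products, so every coefficient is nonnegative.

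It suffices to prove the lemma for $\varphi=\mathbf 1_{(x,\infty)}$. Put $p=q(x)$ and $\theta=\mathbb P(Y^*>x)\ge p$. The cases $p=0$ and $\theta=1$ are trivial, and we exclude them. Since

$$\mathbb E[\Psi(M);M>x]=p^n\Psi(x)+\int_x^\infty f(q(u))\,du,$$

the claim is equivalent to

$$\int_0^x\frac{\theta^nq(u)^n-p^n}{g(q(u))}\,du\ \ge\ (1-\theta^n)\int_x^\infty f(q(u))\,du. \tag{3}$$

Let $v=x^{-1}\int_0^xq\ge p$ and $T=\int_x^\infty q$. The definition of $\theta$ reads $\theta(xv+T)=xp+T$, that is, $x(\theta v-p)=(1-\theta)T$. The integrand on the left of (3) equals $(\theta^n-p^n)f(q)-p^n(1-q)$, which is convex in $q$. By Jensen's inequality, the left side is at least

$$x\,\frac{\theta^nv^n-p^n}{g(v)}=(1-\theta)Tp^{n-1}\,\frac{g(\theta v/p)}{g(v)}.$$

Since $f(z)/z=1/g(1/z)$ is increasing, the right side of (3) is at most

$$(1-\theta)Tp^{n-1}\,\frac{g(\theta)}{g(p)}.$$

It remains to check that $g(\theta v/p)\,g(p)\ge g(\theta)\,g(v)$. This holds because $t\mapsto\log g(e^t)$ is convex and $p\le\min(\theta,v)$. ∎

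**Lemma 2.** *If $w:[0,1]\to[0,1]$ is nondecreasing, then*

$$\int_0^1\prod_{j=0}^{n-1}w\Big(\frac{j+t}{n}\Big)\,dt\le\Big(\int_0^1w\Big)^n.$$

*Proof.* Fix $t$, and let $w_j=w((j+t)/n)$ and $c_j=w(j/n)$. Define $v_0=w_0$ and $v_j=v_{j-1}+w_j-c_j$ for $1\le j<n$. By induction, $0\le v_{j-1}\le w_{j-1}\le c_j\le w_j$. Hence

$$c_jv_j-v_{j-1}w_j=(c_j-v_{j-1})(w_j-c_j)\ge0,$$

and repeated use of this inequality gives $\prod_jw_j\le c_1\cdots c_{n-1}v_{n-1}$. We now integrate over $t$. The $n$ nonnegative numbers $c_1,\dots,c_{n-1},\int_0^1v_{n-1}\,dt$ have sum $n\int_0^1w$, so the AM–GM inequality completes the proof. ∎

## IV. System Model

A GAW source sends packets to a monitor through $n\ge2$ servers. Service times are i.i.d. copies of $Y$, there are no packet errors, and acknowledgments are immediate.

Under ZW, the servers form independent renewal processes. We take them to be stationary and denote the mean AoI by $\Delta_{\rm ZW}$.

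Under F/P with freeze time $h\ge0$, packets are numbered in order of generation, and a packet is preempted as soon as one with a higher number is delivered. A new packet is generated whenever a server is idle and at least $h$ time units have passed since the previous generation. The case $h=0$ is the preemption-only policy. Packets generated at the same instant are then still ordered by their numbers, as in [3], where this policy is obtained from a vanishing freeze time. We denote the mean AoI by $\Delta_{\rm FP}(h)$ and put $\Delta_{\rm P}=\Delta_{\rm FP}(0)$.

Let $s_k$ and $Y_k$ be the generation time and the service requirement of packet $k$. After $s_k$, all servers are busy exactly as long as none of the packets $k-n+1,\dots,k$ has been delivered. Therefore,

$$s_{k+1}=\max\Big\{s_k+h,\ \min_{k-n<j\le k}(s_j+Y_j)\Big\}. \tag{R}$$

The residuals $\big((s_{k-i}+Y_{k-i}-s_k)^+\big)_{0\le i<n}$ form a Markov chain with a continuous update map. The chain is tight, since its $i$th coordinate is at most $Y_{k-i}$, and so it has a stationary distribution. We work in steady state. All results hold for every stationary distribution, so uniqueness is not needed.

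Define the gap $X_k=s_k-s_{k-1}$ and the latency $L_k=\min_{j\ge k}(s_j+Y_j)-s_k$. The variables $Y_j$, $j\ge k$, are independent of everything determined by earlier packets, including $X_k$. We have $0<\mathbb EX_k\le h+m$, where positivity for $h=0$ follows from (9) below.

Let $R(t)=\min\{s_j+Y_j:s_j\ge t\}-t$. Preempted packets may be included in this minimum, because each is overtaken before its nominal completion. The AoI at time $t+x$ exceeds $x$ if and only if $R(t)>x$, so the AoI and $R$ have the same time-stationary distribution. For $t\in(s_{k-1},s_k]$, we have $R(t)=s_k-t+L_k$. The Palm inversion formula [18] then gives

$$\Delta_{\rm FP}(h)=\frac{\mathbb E[X_k^2/2+X_kL_k]}{\mathbb EX_k}. \tag{4}$$

The *price of preemption* is $\rho_n=\sup\Delta_{\rm P}/\Delta_{\rm ZW}$, where the supremum is over all service time distributions with $0<m<\infty$ and $\Delta_{\rm ZW}<\infty$.

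## V. Analytical Results

### A. Zero Wait (ZW) Policy

Under ZW, each server must finish its current packet and one more before it delivers a sample taken after time $t$. Thus,

$$\Delta_{\rm ZW}=\mathbb E\min_{i\le n}(Y_i+U_iY_i^*). \tag{5}$$

For a single server, this is $\Delta_{\rm S}=m+\mathbb E[Y^2]/(2m)$.

**Lemma 3.** *We have*

$$(n+1)\Delta_{\rm ZW}\ge\mathbb E\Phi(A)\qquad\text{and}\qquad(n+1)\Delta_{\rm ZW}\ge m_1+\dots+m_n. \tag{6}$$

*Proof.* For a constant $a>0$, write

$$Y_i+aU_i=\int_0^\infty\big(\mathbf 1\{Y_i>u\}+U_i\mathbf 1\{u<a\}\big)\,du .$$

A minimum of integrals is at least the integral of the minimum. For $u<a$, with $q=q(u)$, the expected minimum of the integrands is

$$\int_0^1\big(1-(1-q)t\big)^n dt+\int_0^1q^n(1-t)^n dt=\frac{g(q)+2q^n}{n+1}. \tag{7}$$

For $u\ge a$, it is $q^n\ge2q^n/(n+1)$. Hence

$$(n+1)\,\mathbb E\min_i(Y_i+aU_i)\ge\Phi(a)+2m_n. \tag{8}$$

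Replacing each $Y_i^*$ in (5) by $A$ proves the first claim.

By (1), (5) and (8), we also have $(n+1)\Delta_{\rm ZW}\ge\Phi(m)+2m_n$. Let $p=q(m)$. Since $\int_m^\infty q=\int_0^m(1-q)\le m(1-p)$,

$$\int_m^\infty\sum_{j=1}^{n-1}q(u)^j\,du\le(1+p+\dots+p^{n-2})\,m(1-p)\le m .$$

The integral of the same sum over $[0,m]$ is $\Phi(m)-m$. Thus $m_1+\dots+m_{n-1}\le\Phi(m)$, which proves the second claim. ∎

### B. Preemption-Only Policy

We begin with a class of distributions for which preemption is safe.

**Proposition 1.** *Suppose each server has its own service time density with a nonincreasing hazard rate. Start both policies with the same AoI and with fresh packets on all servers. They can be coupled so that the AoI under preemption-only never exceeds the AoI under ZW.*

*Proof.* Give server $i$ an independent unit-rate Poisson process on $(0,\infty)^2$, shared by the two policies. The server completes at time $t$ if this process has a point $(t,y)$ with $y$ below the hazard rate at the current elapsed service time. As long as the elapsed time under preemption-only is at most that under ZW, every ZW completion is also a preemption-only completion, of a packet that is at least as fresh. Common completions, additional completions and preemptions all preserve the ordering of the elapsed times. ∎

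Without such an assumption, the entire benefit of the additional servers can be lost.

**Theorem 1.** *For every service time distribution, $\Delta_{\rm P}\le\Delta_{\rm S}$. Moreover, let $\eta=p^{n+1}$, and let $Y$ lie in $[1,1+\eta]$ with probability $p$ and in $[0,\eta]$ otherwise. Then, as $p\to0$,*

$$\Delta_{\rm P}\to\frac12,\qquad\Delta_{\rm S}\to\frac12,\qquad\Delta_{\rm ZW}\to\frac1{n+1}.$$

*In particular, $\rho_n\ge(n+1)/2$, even among bounded service times with smooth densities.*

*Proof.* By (R), $X_{k+1}=\min(Y_k,\zeta)$ for some $\zeta\ge0$ independent of $Y_k$. For each $z>0$,

$$\frac{\mathbb E[\min(Y,z)^2]}{2\,\mathbb E\min(Y,z)}=\mathbb E[UY^*\mid UY^*\le z]\le\frac{\mathbb E[Y^2]}{2m}.$$

Also, $L_k\le Y_k$ gives $\mathbb E[X_kL_k]\le m\,\mathbb EX_k$. Substituting both bounds in (4) yields $\Delta_{\rm P}\le\Delta_{\rm S}$.

For the stated family, $Y\to0$ and $Y^*\to1$ in probability, and both are bounded by 2. This gives the limits of $\Delta_{\rm S}$ and $\Delta_{\rm ZW}$.

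By (R), $X_{n+1}\le\min(Y_1,\dots,Y_n)$, so $\mathbb EX_{n+1}\le\eta+p^n$. With probability $(1-p)p^n$, we have $Y_0\le\eta$ and $Y_1,\dots,Y_n\ge1$. On this event, (R) gives $s_n\le s_0+\eta$ and $s_{n+1}\ge s_0+1$. Therefore,

$$\Delta_{\rm P}\ge\frac{\mathbb E[X_{n+1}^2]}{2\,\mathbb EX_{n+1}}\ge\frac{(1-p)(1-\eta)^2}{2(1+p)}\to\frac12 .$$

Together with $\Delta_{\rm P}\le\Delta_{\rm S}$, this gives the remaining limit. ∎

**Theorem 2.** *For every $n\ge2$ and every service time distribution,*

$$\Delta_{\rm P}\le\frac{n+1}{2}\,\Delta_{\rm ZW}+\frac{m_1+\dots+m_n}{n}\le\Big(1+\frac2n\Big)\frac{n+1}{2}\,\Delta_{\rm ZW}.$$

*Proof.* Write $X=X_{n+1}$ and $L=L_{n+1}$. The proof has three steps.

In the first step, we bound the denominator of (4) by showing that

$$\mathbb EX\ge\mathbb E\Psi(M). \tag{9}$$

By (R), every index $k$ has a predecessor $j\in[k-n,k-1]$ with $s_k\ge s_j+Y_j$. Follow predecessors from $K+1$, and let $\mathcal J$ consist of those in $[1,K]$. This set meets every block of $n$ consecutive integers in $[1,K]$, and

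$$s_{K+1}-s_1\ge\sum_{j\in\mathcal J}Y_j=\int_0^\infty\#\{j\in\mathcal J:Y_j>u\}\,du .$$

A maximal run of $r$ consecutive indices in $[1,K]$ with $Y_j>u$ contains at least $\lfloor r/n\rfloor$ members of $\mathcal J$. If $q=q(u)<1$, the expected sum of $\lfloor r/n\rfloor$ over these runs, divided by $K$, tends to $\sum_{l\ge1}(1-q)q^{ln}=f(q)$. If $q=1$, it tends to $1/n=f(1)$. Stationarity, Fatou's lemma and (2) now give (9).

In the second step, we locate the packet with the shortest service requirement. Let $J$ be the index attaining $M=\min(Y_1,\dots,Y_n)$, with ties broken by independent uniform marks, and put $w_j=\mathbb E[X;J=j]$. We claim that

$$w_1\le w_2\le\dots\le w_n. \tag{10}$$

Let $\tilde s_1\le\dots\le\tilde s_n$ be the times produced by (R) when $Y_1,\dots,Y_n$ are replaced by $\infty$. The offsets $d_j=\tilde s_n-\tilde s_j$ are finite, nonincreasing in $j$, and independent of $Y_1,\dots,Y_n$.

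If $X>0$, then $s_j+Y_j>s_n$ for $1\le j\le n$. These packets then play no role in computing $s_1,\dots,s_n$, so $s_j=\tilde s_j$ for $1\le j\le n$. The same conclusion follows by induction if $\tilde s_j+Y_j>\tilde s_n$ for $1\le j\le n$. Hence

$$X=\Big(\min_{1\le j\le n}(Y_j-d_j)\Big)^+ .$$

On $\{J=j\}$, exchange $Y_j$ and $Y_{j+1}$ together with their marks. This preserves probability and maps $\{J=j\}$ to $\{J=j+1\}$. It does not decrease $X$, because the smaller of the two affected terms was $M-d_j$, and both new terms are at least $M-d_j$. This proves (10).

In the third step, we bound the numerator of (4). By (R), for $1\le i\le J$,

$$s_{n+i}\le\max(s_n,s_J+M)\le s_n+M .$$

Thus $X+L\le M+M'$, where $M'=\min(Y_{n+1},\dots,Y_{n+J})$. It follows that

$$X^2/2+XL\le X(M-X/2)+XM'\le M^2/2+XM'.$$

The sequence $m_j$ is nonincreasing, so (10) and Chebyshev's sum inequality give

$$\mathbb E[XM']=\sum_{j=1}^nw_jm_j\le\frac{m_1+\dots+m_n}{n}\,\mathbb EX .$$

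By (2), Lemma 1 and (9),

$$\mathbb E[M^2]\le\mathbb E[\Phi(M)\Psi(M)]\le\mathbb E\Phi(A)\,\mathbb EX .$$

Substituting these bounds in (4) and applying (6) completes the proof. ∎

For the dual-server system, the gap between Theorems 1 and 2 can be closed.

**Theorem 3.** *For $n=2$ and every service time distribution, $\Delta_{\rm P}\le\frac32\Delta_{\rm ZW}$. Hence $\rho_2=3/2$.*

*Proof.* We may assume that $\Delta_{\rm ZW}<\infty$, so that $\mathbb EA<\infty$ by (6). Let $A'=\max(Y_1^*,Y_2^*)$. Let $C$ be distributed as $|Y_1-Y_2|$ and independent of everything else. By symmetry, for $z\ge0$,

$$\mathbb E\min(Y_1,z+Y_2)=m_2+\tfrac12\mathbb E\min(z,C). \tag{11}$$

In the first step, we reduce (4) to a single expectation. Let $\zeta_k=Y_{k-1}-X_k\ge0$. Then (R) reads

$$X_{k+1}=\min(\zeta_k,Y_k),\qquad\zeta_{k+1}=(Y_k-\zeta_k)^+,$$

and $L_k=\min(Y_k,\zeta_k+Y_{k+1})$. Abbreviate $(\zeta_k,Y_k,X_{k+1})$ as $(\zeta,Y,X)$. Here $\zeta$ and $Y$ are independent, and $Y-X$ is distributed as $\zeta$. In particular, $\mathbb E\zeta=m-\mathbb EX$, which is positive because $\zeta\ge X$. Since $X+\min(Y-X,C)=\min(Y,\zeta+C)$, equations (4) and (11) give

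$$2\Delta_{\rm P}=2m_2+\Lambda,\qquad\Lambda=\frac{\mathbb E[X\min(Y,\zeta+C)]}{\mathbb EX}. \tag{12}$$

In the second step, we eliminate the unknown distribution of $\zeta$. Let $\varphi(z)=\mathbb E\min(Y^*,z+C)$, which is nondecreasing and satisfies

$$\mathbb E\varphi(Y^*)=\mathbb E\big[A+\tfrac12\min(A'-A,C)\big]<\infty .$$

Write $X=Y\zeta/\max(Y,\zeta)$, and apply Harris's inequality to the independent size-biased versions $Y^*$ and $\zeta^*$. This gives $\Lambda\le\mathbb E\varphi(\zeta^*)$, so

$$\Lambda\,(m-\mathbb EX)\le\mathbb E[\zeta\varphi(\zeta)]=\mathbb E[(Y-X)\varphi(Y-X)]\le m\,\mathbb E\varphi(Y^*)-\mathbb E[X\varphi(Y)].$$

Adding $\Lambda\,\mathbb EX\le\mathbb E[XY]$, we obtain

$$m\Lambda\le m\,\mathbb E\varphi(Y^*)+\mathbb E[X(Y-\varphi(Y))]. \tag{13}$$

Now $y-\varphi(y)\le\mathbb E(y-Y^*)^+$ and $X\le\min(Y_{k-1},Y_k)$. The last term in (13) is therefore at most

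$$\mathbb E\big[\min(Y_1,Y_2)(Y_1-Y_3^*)^+\big]=m^2\,\mathbb E\,\frac{(Y_1^*-Y_3^*)^+}{\max(Y_1^*,Y_2^*)}\le\frac{m^2}{3}.$$

The last inequality holds because, over the six orderings of values $x\le y\le z$, the ratio sums to $2(z-x)/z\le2$. On the other hand, symmetry and (11) give

$$\frac m3\le m\,\mathbb E\,\frac{\min(A,Y_3^*)}{Y_3^*}=\mathbb E\min(Y_1,A)\le m_2+\tfrac12\mathbb E\min(A,C).$$

Combining these bounds with (12) and (13), we get

$$2\Delta_{\rm P}\le3m_2+\mathbb E\big[A+\tfrac12\min(A,C)+\tfrac12\min(A'-A,C)\big]. \tag{14}$$

In the third step, we compare (14) with ZW. Condition on $A=a$, $A'=b$ and $C=c$. Put $\delta=b-a$ and $W=|aU_1-bU_2|$. By (5) and (11), $3\Delta_{\rm ZW}-3m_2$ is the average over $(a,b,c)$ of

$$3\,\mathbb E\min(aU_1,bU_2)+\tfrac32\mathbb E\min(W,c)=\tfrac34(a+b)-\tfrac14N(c),$$

where

$$N(c)=6\,\mathbb E(W-c)^+=\frac{((b-c)^+)^3-((\delta-c)^+)^3+((a-c)^+)^3}{ab}.$$

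In view of (14), it suffices to prove that

$$N(c)\le\delta+2(a-c)^++2(\delta-c)^+ .$$

The function $N$ is convex and nonincreasing, while the right side is piecewise linear and constant beyond $\max(a,\delta)$. We therefore need to check only $c\in\{0,a,\delta\}$.

- In all cases, $N(0)=3\delta+2a^2/b\le3\delta+2a$.
- If $\delta\le a$, then $N(a)=\delta^3/(ab)\le\delta$ and $N(\delta)=\big(a^3+(a-\delta)^3\big)/(ab)\le2a-\delta$.
- If $\delta\ge a$, then $N(\delta)=a^2/b\le\delta$ and $N(a)=(3\delta^2-3a\delta+a^2)/b\le3\delta-2a$.

Thus $2\Delta_{\rm P}\le3\Delta_{\rm ZW}$, and Theorem 1 shows that the constant is sharp. ∎

### C. Freeze/Preempt (F/P) Policy

A positive freeze time forces the released servers to restart at different times. This is enough to remove the linear growth in $n$.

**Theorem 4.** *Let $n\ge4$, $\beta=(3n)^{2/n}$ and $h=\beta m/n$. For every service time distribution with mean $m$,*

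$$\Delta_{\rm FP}(h)\le\Big(1+\frac1n\Big)(3n)^{2/n}\,\Delta_{\rm ZW}.$$

*The factor is $1+O(\log n/n)$. Using this $h$ for $n\ge5$ and $h=0$ for $n\le4$ gives $\Delta_{\rm FP}(h)\le\frac{15}{4}\Delta_{\rm ZW}$ for every $n\ge2$.*

*Proof.* Let $B_k=X_k-h\ge0$ be the time spent waiting for a server after a freeze ends. Let $D_k=\min_{0\le j<n}(Y_{k+j}+jh)$, which is independent of $X_k$. Then

$$L_k\le D_k+B_{k+1}+\dots+B_{k+n-1}.$$

By stationarity and the Cauchy–Schwarz inequality, $\mathbb E[X_kB_{k+j}]\le h\,\mathbb EB+\mathbb E[B^2]$ for every $j\ge0$. Since $X_k^2=hX_k+X_kB_k$ and $\mathbb EX_k\ge h$, equation (4) gives

$$\Delta_{\rm FP}(h)\le\frac h2+\mathbb ED+\Big(n-\frac12\Big)\Big(\mathbb EB+\frac{\mathbb E[B^2]}{h}\Big). \tag{15}$$

The first two terms sum to $\mathbb E\min_{0\le j<n}\big(Y_j+(j+U)h\big)$. For each $x$, apply Lemma 2 with $w(v)=q(x-nhv)$, and then integrate over $x\ge0$. Using $\beta\ge1$, (1) and (5), we obtain

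$$\frac h2+\mathbb ED\le\mathbb E\min_{i\le n}(Y_i+\beta mU_i)\le\beta\,\Delta_{\rm ZW}.$$

By (R), the event $B_{k+1}>u$ requires $Y_{k+1-i}>u+ih$ for $i=1,\dots,n$. The AM–GM inequality and the monotonicity of $q$ give

$$\mathbb P(B>u)\le\prod_{i=1}^nq(u+ih)\le\Big(\frac1{nh}\int_u^{u+nh}q\Big)^n\le\Big(\frac{m}{u+nh}\Big)^n .$$

Integrating this bound, we find

$$\mathbb EB+\frac{\mathbb E[B^2]}{h}\le m\beta^{1-n}\Big(\frac1{n-1}+\frac{2n}{(n-1)(n-2)}\Big)=\frac{(3n-2)\,m\beta^{1-n}}{(n-1)(n-2)}.$$

By (6), $m\le(n+1)\Delta_{\rm ZW}$. For $n\ge4$,

$$\frac{n-1/2}{n-1}\cdot\frac{3n-2}{n-2}\cdot(n+1)\le\frac76\cdot5\cdot\frac{5n}{4}<9n .$$

The last term of (15) is therefore at most $9n\beta^{1-n}\Delta_{\rm ZW}=\beta\Delta_{\rm ZW}/n$, which proves the bound. The factor is decreasing in $n$ and is below $3.55$ at $n=5$. For $n\le4$, Theorem 2 gives a factor of at most $15/4$. ∎

## VI. Numerical Examples

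In the first example, we check the model against [3] with two unit-rate exponential servers and $h=0$. In steady state, $\zeta_k$ is zero with probability $1/3$ and is otherwise a unit exponential. Given $X_{k+1}>0$, the gap is exponential with rate 2, and $\zeta_{k+1}$ is independently zero or a unit exponential with equal probabilities. Equations (4) and (11) give $\Delta_{\rm P}=1/2+5/8=9/8$, whereas $\Delta_{\rm ZW}=5/4$. This is the 10% reduction reported in [3].

In the second example, $n=2$, and $Y$ equals 1 with probability $p\in(0,1)$ and 0 otherwise. By (5) and (7), $\Delta_{\rm ZW}=(1+p+2p^2)/3$. For this lattice distribution, stationarity means that the ZW servers have independent uniform phases.

For F/P with $0\le h<1/2$, let $\sigma_k=\max(h,Y_{k-1}-X_k)$. Then

$$X_{k+1}=\max\{h,\min(\sigma_k,Y_k)\},\qquad\sigma_{k+1}=\max(h,Y_k-\sigma_k),\qquad L_k=\min(Y_k,\sigma_k+Y_{k+1}).$$

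In steady state, $\sigma_k$ equals $1-h$ with probability $p/(1+p)$ and equals $h$ otherwise. Substituting in (4) gives

$$\Delta_{\rm FP}(h)=p^2+p(1-p)h+\frac{(1+p)h^2/2+p^2(1-2h)\big(\tfrac12+(1-p)h\big)}{(1+p)h+p^2(1-2h)}.$$

In particular, $\Delta_{\rm P}=\frac12+p^2$, which exceeds $\Delta_{\rm ZW}$ by $(p^2+(1-p)^2)/6$. Preemption alone is thus harmful for every $p\in(0,1)$, not only in the limit of Theorem 1. In each case listed in Table I, adding the freeze time $m/2$ reverses the comparison.

**Table I.** Mean AoI for two-point service times.

| $p$ | One server, ZW | Two servers, ZW | Two servers, preemption-only | Two servers, F/P with $h=m/2$ |
|---|---|---|---|---|
| 0.1 | 0.600 | 0.373 | 0.510 | 0.113 |
| 0.3 | 0.800 | 0.493 | 0.590 | 0.326 |
| 0.5 | 1.000 | 0.667 | 0.750 | 0.563 |
| 0.9 | 1.400 | 1.173 | 1.310 | 1.103 |

## VII. Conclusions and Future Work

For identical servers with general service times, replacing obsolete packets immediately can increase the mean AoI. The worst-case factor relative to ZW is exactly $3/2$ for two servers and is $n/2+O(1)$ for $n$ servers. Freezing, which adds a few percent in the exponential dual-server system, is therefore an important safeguard in general. With a suitable freeze time, the worst-case factor is at most $1+O(\log n/n)$.

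We have not determined $\rho_n$ exactly for $n\ge3$, and we conjecture that it equals $(n+1)/2$. The price of preemption for heterogeneous servers is also open. Finally, Theorem 4 does not show that F/P is at least as good as ZW, and it remains to be seen whether a distribution-dependent freeze time can always achieve this.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] N. Akar and S. Ulukus, "Age of information in a single-source generate-at-will dual-server status update system," arXiv:2404.01229, 2024.

[4] Z. Chen et al., "Analysis of age of information in dual updating systems," *IEEE Trans. Wireless Commun.*, 2023.

[5] R. D. Yates, "Status updates through networks of parallel servers," in *Proc. IEEE ISIT*, 2018.

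[6] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667, 2026.

[7] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the age of information through queues," *IEEE Trans. Inf. Theory*, 2019.

[8] V. Ramani, I. Seskar, and R. D. Yates, "Timely and energy-efficient multi-step update processing," arXiv:2411.19854, 2024.

[9] M. Fidler, J. Champati, J. Widmer, and M. Noroozi, "Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?" arXiv:2303.14035, 2023.

[10] R. Talak and E. Modiano, "Age-delay tradeoffs in queueing systems," arXiv:1911.05601, 2019.

[11] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[12] E. Najm and R. Nasser, "Age of information: The gamma awakening," in *Proc. IEEE ISIT*, 2016.

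[13] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[14] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[15] M. Vlasiou and I. J. B. F. Adan, "An alternating service problem," *Probab. Eng. Inf. Sci.*, 2005.

[16] M. Brown, "Bounds, inequalities, and monotonicity properties for some specialized renewal processes," *Ann. Probab.*, 1980.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[18] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.
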